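# Ideal norms for nonsymmetric saddle-point problems

Claude

*Autonomous unpublished manuscript*

The matrix of the natural norm is an optimal preconditioner for stable symmetric saddle-point problems. We ask how well a norm can precondition a nonsymmetric problem if we are free to choose it. Suppose the matrix is real, the leading block has positive-definite symmetric part and the constraints have full rank. Then the best symmetric positive-definite block-diagonal preconditioner makes GMRES terminate in two, three or four steps, and we determine which case occurs. Under uniform inf-sup and coercivity conditions, this preconditioner can be taken uniformly equivalent to the natural norm. For $N\times N$ block systems whose pivots have definite symmetric parts, $2N$ steps suffice and may be needed. These are existence results, and their proofs are topological.

**Contents**

1. Introduction
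2. Preliminaries
3. Ideal saddle-point preconditioners
4. Applications
5. Conclusions

## 1 Introduction

A mixed finite element method produces on each mesh a real linear system $K\mathbf u=\mathbf f$ with

$$K=\begin{pmatrix}F&B^t\\ B&0\end{pmatrix},\tag{1.1}$$

where $F\in\mathbb R^{n_1\times n_1}$, $B\in\mathbb R^{n_2\times n_1}$ has rank $n_2\ge1$, and $n=n_1+n_2$. A stable method also produces a *block norm*, by which we mean a symmetric positive-definite matrix $H=\operatorname{diag}(H_1,H_2)$. Stability is expressed by the Babuška conditions

$$\|H^{-1/2}KH^{-1/2}\|\le C_1,\qquad \|H^{1/2}K^{-1}H^{1/2}\|\le C_2^{-1},\tag{1.2}$$

where $\|\cdot\|$ is the spectral norm. In many applications $F$ is nonsymmetric but coercive:

$$\mathbf x^tF\mathbf x\ge C_3\,\mathbf x^tH_1\mathbf x\qquad\forall\,\mathbf x\in\mathbb R^{n_1}.\tag{1.3}$$

The positive constants $C_i$ do not depend on $n$.

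Loghin and Wathen [14] derived a theory of block-preconditioners from (1.2), (1.3). For symmetric $K$, the norm $H$ itself gives convergence independent of $n$. For nonsymmetric $K$, their GMRES bounds are for block-triangular preconditioners containing $F$ or a close approximation of $F$.

However, (1.2), (1.3) determine $H$ only up to equivalence. This suggests a question: *how few GMRES steps does a nonsymmetric problem need if the preconditioner is the best block norm, and is that norm equivalent to $H$?*

Let $S=BF^{-1}B^t$, and let $\deg A$ denote the degree of the minimal polynomial of $A$. We show that whenever $F+F^t$ is positive-definite,

$$\min_{P\text{ a block norm}}\deg(P^{-1}K)=\begin{cases}2&\text{if }F=F^t,\\ 3&\text{if }F\ne F^t,\ S=S^t,\\ 4&\text{if }S\ne S^t.\end{cases}\tag{1.4}$$

The eigenvalues of $P^{-1}K$ can always be confined to $\{1,2,-\frac19,-\frac29\}$, however large the skew-symmetric part of $F$. Under (1.2), (1.3), the minimum is attained by a norm equivalent to $H$, with explicit constants independent of $n$.

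Preconditioners giving termination in a fixed number of steps are often called ideal. The best known is $\operatorname{diag}(F,S)$, which gives three steps [17], [12] but is nonsymmetric when $F$ is. Its analogue for a nonzero $(2,2)$ block need not give a bounded number of steps [19]. Ideal positive-definite preconditioners are known for symmetric systems [10], [18], [22]. In particular, the first case of (1.4) follows from the augmentation technique of [10], and we do not claim it as new.

For nonsymmetric problems, the analyses we know of that use norms as preconditioning blocks give linear convergence, with bounds that deteriorate as the skew-symmetric part grows [13], [14], [20]. The recent analysis in [3] covers block-diagonal preconditioners and requires that part to be small. Related questions in matrix theory concern spectra attainable by unstructured congruence [11], [9] and by diagonal scaling [5], [7].

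Section 2 treats a single block and proves a fixed-point lemma. Section 3 establishes (1.4), then considers block-triangular preconditioners, systems with $N$ blocks and problems without coercivity. Section 4 applies the results to incompressible flow.

## 2 Preliminaries

### 2.1 Definitions and standard results

In exact arithmetic, GMRES with preconditioner $P$ terminates within $\deg(P^{-1}K)$ steps, and some initial residual needs that many. This holds for left and right preconditioning and in every inner product. Applying the same congruence to $K$ and $P$ changes $P^{-1}K$ by a similarity.

Inequalities between symmetric matrices are inequalities of quadratic forms. We write $M_s=(M+M^t)/2$ and $M_s^{-1}=(M_s)^{-1}$.

**Definition 1** A real square matrix $M$ is *positive real* if $M_s>0$. In this case we set $M^\sharp=\big((M^{-1})_s\big)^{-1}$.

Inverses, principal submatrices and Schur complements of positive real matrices are positive real. So is $BMB^t$ when $B$ has full row rank. The following inequalities are of a standard kind (cf. [15]).

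**Lemma 1** *Let $M$ and $F$ be positive real and let $R=M-M_s$.*

*(i) $M^\sharp=M^tM_s^{-1}M=M_s+R^tM_s^{-1}R$. Hence $(M+G)^\sharp\le M^\sharp+G$ for symmetric $G\ge0$.*

*(ii) $S_s=B(F^\sharp)^{-1}B^t$, $\ B^tS_s^{-1}B\le F^\sharp\ $ and $\ S^\sharp\le BF_s^{-1}B^t$.*

**Proof** The formulae in (i) follow from $(M^{-1})_s=M^{-1}M_sM^{-t}$. The inequality follows from $(M_s+G)^{-1}\le M_s^{-1}$.

The identity in (ii) is immediate. For symmetric $E>0$ we have

$$B^t(BE^{-1}B^t)^{-1}B\le E,\tag{2.1}$$

since congruence by $E^{-1/2}$ turns the left-hand side into an orthogonal projector. The choice $E=F^\sharp$ gives the second statement. Finally, $U=F^{-1}B^tS^{-1}$ satisfies $BU=I$ and $U^tFU=S^{-1}$. Thus (2.1) with $E=F_s$ gives $(S^{-1})_s=U^tF_sU\ge(BF_s^{-1}B^t)^{-1}$. $\square$

### 2.2 Ideal norms for a single block

**Definition 2** Let $M$ be positive real and $a,b>0$. A symmetric positive-definite matrix $Q$ is *$(a,b)$-ideal* for $M$ if $(Q^{-1}M-aI)(Q^{-1}M-bI)=0$.

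Let $M$ have order $m$, let $k=\lfloor m/2\rfloor$ and let $Z\in O(m)$ be an orthogonal matrix. Write

$$Z^tMZ=\begin{pmatrix}M_{11}&M_{12}\\ M_{21}&M_{22}\end{pmatrix}=L\begin{pmatrix}M_{11}&M_{12}\\0&\Sigma\end{pmatrix},\qquad L=\begin{pmatrix}I&0\\ M_{21}M_{11}^{-1}&I\end{pmatrix},$$

with $M_{11}$ of order $k$. We define a candidate norm and its defect by

$$Q_{a,b}(M,Z)=ZL\begin{pmatrix}(M_{11})_s/a&0\\0&\Sigma_s/b\end{pmatrix}L^tZ^t,\qquad \delta(M,Z)=\begin{pmatrix}M_{11}-M_{11}^t&0\\0&\Sigma-\Sigma^t\end{pmatrix}.$$

Both are continuous in $(M,Z)$, and $Q_{a,b}(M,Z)$ is symmetric positive-definite. If $D$ is diagonal with entries $\pm1$, then

$$Q_{a,b}(M,ZD)=Q_{a,b}(M,Z),\qquad \delta(M,ZD)=D\,\delta(M,Z)\,D.\tag{2.2}$$

**Lemma 2** *Let $M$ be positive real.*

*(i) If $\delta(M,Z)=0$, then $Q_{a,b}(M,Z)$ is $(a,b)$-ideal for $M$.*

*(ii) Every $Q$ which is $(a,b)$-ideal for $M$ satisfies*

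$$\frac{1}{a+b}M_s\le Q\le\Big(\frac1a+\frac1b\Big)M^\sharp .$$

**Proof** For (i) we may take $Z=I$. Then

$$Q_{a,b}(M,I)^{-1}M=L^{-t}\begin{pmatrix}aI&aM_{11}^{-1}M_{12}\\0&bI\end{pmatrix}$$

is block upper triangular with diagonal blocks $aI$ and $bI$.

For (ii), the matrix $T=Q^{-1}M$ satisfies $T+abT^{-1}=(a+b)I$. Multiplying by $Q$ and taking symmetric parts gives

$$M_s+ab\,Q(M^\sharp)^{-1}Q=(a+b)Q .$$

Both terms on the left are positive-definite, so each is at most $(a+b)Q$. These are the two bounds. $\square$

**Remark 1** For a given $M$, an ideal $Q$ is easy to compute. The real Schur form of $M_s^{-1/2}(M-M_s)M_s^{-1/2}$ shows that $M$ is congruent to $\begin{pmatrix}I_k&\Lambda\\-\Lambda^t&I\end{pmatrix}$, for which $Z=I$ has zero defect.

### 2.3 A fixed-point lemma

In a block system, the matrices for which we need ideal norms will depend on those very norms. The Schur vectors in Remark 1 need not vary continuously, so Brouwer's theorem does not apply directly. We therefore find the orthogonal matrices and the fixed point together. The method is that of Borsuk-Ulam theorems for frames [4]; a related computation yields zero patterns under unitary similarity in [1].

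We use three standard facts.

(a) If the product of the first Stiefel-Whitney classes of some real line bundles is nonzero, then every continuous section of their direct sum has a zero. The class $\xi$ of the canonical line bundle on $\mathbb{RP}^e$ satisfies $\xi^e\neq0$ [16, §4].

(b) Let $\mathrm{Fl}_m$ be the quotient of $O(m)$ by sign changes of the columns. Let $\ell_i$ be the line bundle spanned by the $i$th column and $x_i$ its first class. Then $H^*(\mathrm{Fl}_m;\mathbb Z/2)=\mathcal R/2\mathcal R$, where $\mathcal R$ is $\mathbb Z[x_1,\dots,x_m]$ modulo the ideal generated by the elementary symmetric polynomials of positive degree [2].

(c) The part of $\mathcal R$ of degree $m(m-1)/2$ is infinite cyclic, with generator $x_1^{m-1}x_2^{m-2}\cdots x_{m-1}$ [8, §10.2].

Antisymmetrization followed by division by the Vandermonde determinant annihilates the ideal in degree $m(m-1)/2$ and sends the generator to $1$. Hence a monomial of that degree equals $\pm$ the generator if its exponents are a permutation of $(0,\dots,m-1)$, and is zero otherwise.

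**Lemma 3** *Let $\mathcal C\subset\mathbb R^e$ be nonempty, compact and convex. For $j=1,\dots,N$, let $M_j(w)$ be a positive real matrix of order $m_j$ depending continuously on $w\in\mathcal C$. Let*

$$g:O(m_1)\times\dots\times O(m_N)\times\mathcal C\to\mathbb R^e$$

*be continuous and invariant under sign changes of the columns of $Z=(Z_1,\dots,Z_N)$. Assume that $g(Z,w)\in\mathcal C$ whenever*

$$\delta(M_j(w),Z_j)=0,\qquad j=1,\dots,N.\tag{2.3}$$

*Then some $(Z,w)$ satisfies both (2.3) and $g(Z,w)=w$.*

**Proof** First fix an order $m$, and put $k=\lfloor m/2\rfloor$, $l=m-k$. The skew-symmetric matrix $\delta$ is determined by its entries $(i,j)$ with $i<j\le k$ or $k<i<j$. By (2.2), such an entry is a section of $\ell_i\otimes\ell_j$, whose class is $x_i+x_j$. We claim that

$$\Delta_m=\prod_{i<j\le k}(x_i+x_j)\prod_{k<i<j}(x_i+x_j)\ne0\quad\text{in }H^*(\mathrm{Fl}_m;\mathbb Z/2).$$

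Let

$$\alpha=(k-1,\dots,0,\ l-1,\dots,0),\qquad \beta=(k,\dots,1,\ l-1,\dots,0).$$

Modulo 2, $\Delta_m$ is a product of two Vandermonde determinants. Thus $\Delta_m=\sum x^{\alpha'}$, where $\alpha'$ runs over the rearrangements of $\alpha$ within its two groups. Since $l\in\{k,k+1\}$, the vector

$$\alpha+\beta=(2k-1,\dots,3,1,\ 2l-2,\dots,2,0)$$

is a permutation of $(0,\dots,m-1)$.

If $\alpha'\neq\alpha$, then $|\alpha'|=|\alpha|$ in the Euclidean norm, so $\alpha'\cdot\alpha<\alpha\cdot\alpha$. Also $\alpha'\cdot(\beta-\alpha)=\alpha\cdot(\beta-\alpha)$. Hence $|\alpha'+\beta|<|\alpha+\beta|$, and $\alpha'+\beta$ is not such a permutation. Exactly one term of $x^\beta\Delta_m$ therefore survives, which proves the claim.

Now let $\pi$ be the nearest-point projection onto $\mathcal C$. Let $\varphi:\mathbb R^e\to\mathbb R$ be continuous, compactly supported and equal to $1$ on $\mathcal C$. Represent points of $\mathbb{RP}^e$ by unit vectors $\pm(y_0,y)$, and put $w=y/y_0$ when $y_0\ne0$. Define

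$$f_j=\varphi(w)\,\delta\big(M_j(\pi w),Z_j\big)\quad(1\le j\le N),\qquad f_0=y-y_0\,\pi\big(g(Z,\pi w)\big).$$

These extend continuously to $y_0=0$ by $f_j=0$ and $f_0=y$, because $\varphi$ has compact support and $\mathcal C$ is bounded. The function $f_0$ is odd in $(y_0,y)$ and the others are even.

Together they define a section of a sum of line bundles over $\mathrm{Fl}_{m_1}\times\dots\times\mathrm{Fl}_{m_N}\times\mathbb{RP}^e$. The product of the classes is $\Delta_{m_1}\times\dots\times\Delta_{m_N}\times\xi^e$, which is nonzero by the Künneth formula. By (a), the section has a zero.

At this zero $y_0\neq0$, since otherwise $y=0$ as well. Hence $w=\pi(g(Z,\pi w))\in\mathcal C$, so that $\pi w=w$ and $\varphi(w)=1$. Therefore (2.3) holds. By hypothesis $g(Z,w)\in\mathcal C$, and so $w=g(Z,w)$. $\square$

## 3 Ideal saddle-point preconditioners

### 3.1 Some useful results

Given $\sigma,\omega>0$ and a symmetric matrix $W$ of order $n_2$, we write

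$$q(z)=z^2-\sigma\omega z+\omega,\qquad F_W=F+\sigma B^tWB,\qquad S_W=BF_W^{-1}B^t .$$

If $q$ has roots $a,b$, then $\omega=ab$ and $\sigma=1/a+1/b$. If $F$ is positive real and $W\ge0$, then $F_W$ and $S_W$ are positive real. In that case the identity $F_WF^{-1}B^t=B^t(I+\sigma WS)$ gives the familiar relation

$$S_W^{-1}=S^{-1}+\sigma W.\tag{3.1}$$

The next lemma is a quadratic counterpart of the augmentation argument in [10].

**Lemma 4** *Let $P=\operatorname{diag}(P_1,P_2)$ be symmetric and nonsingular, and let $W=P_2^{-1}$. Define*

$$Q_1=P_1+\omega^{-1}B^tWB,\qquad Q_2=P_2-\omega^{-1}BQ_1^{-1}B^t,\qquad T=Q_1^{-1}F_W,\tag{3.2}$$

*where $Q_1$ is assumed nonsingular. Then $Q_2$ is nonsingular, and the following hold.*

*(i) If $q(T)=0$, then $P^{-1}K$ is similar to a block upper triangular matrix with diagonal blocks $T$ and $-Q_2^{-1}S_W$.*

*(ii) If $P>0$ and $\dim\ker q(P^{-1}K)\ge n_1$, then $q(T)=0$.*

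**Proof** Put $A=P^{-1}K$, $G=B^tWB$, $\hat S=BP_1^{-1}B^t$ and $D=I+\omega^{-1}W\hat S$. Then $Q_1P_1^{-1}B^t=B^tD$, so $\hat S=BQ_1^{-1}B^tD$. It follows that $Q_2D=P_2D-\omega^{-1}\hat S=P_2$. Thus $Q_2$ is nonsingular and $Q_2^{-1}=DW$.

Note that the definition of $T$ is equivalent to

$$P_1T=F+G(\sigma I-\omega^{-1}T),\tag{3.3}$$

and that $q(T)=0$ is equivalent to $T^{-1}=\sigma I-\omega^{-1}T$.

(i) Let $X=WBT^{-1}$. By (3.3), $P_1T=F+B^tX$. Also $WB=XT$. Hence

$$\begin{pmatrix}I&0\\-X&I\end{pmatrix}A\begin{pmatrix}I&0\\X&I\end{pmatrix}=\begin{pmatrix}T&P_1^{-1}B^t\\0&-XP_1^{-1}B^t\end{pmatrix}.$$

Here $XP_1^{-1}B^t=WBF_W^{-1}Q_1P_1^{-1}B^t=WS_WD$, which is similar to $DWS_W=Q_2^{-1}S_W$.

(ii) The second block of $q(A)(\mathbf 0,\mathbf p)$ is $(W\hat S+\omega I)\mathbf p=\omega D\mathbf p$, which vanishes only for $\mathbf p=\mathbf 0$. The invariant subspace $\ker q(A)$ is therefore a graph $\{(\mathbf v,X\mathbf v):\mathbf v\in\mathbb R^{n_1}\}$.

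Let $T'$ represent $A$ on this subspace. Then $q(T')=0$, $P_1T'=F+B^tX$ and $WB=XT'$. Eliminating $X$ shows that $T'$ satisfies (3.3). Hence $T'=T$. $\square$

### 3.2 Block-diagonal preconditioners

**Theorem 5** *Let $K$ be as in (1.1) with $F$ positive real. Let $a\ne b$ and $c\ne d$ be positive numbers, put $\sigma=1/a+1/b$, and assume*

$$\theta:=\sigma(c+d)<1 .$$

*Then there is a block norm $P=\operatorname{diag}(P_1,P_2)$ such that $P^{-1}K$ is diagonalizable with eigenvalues in $\{a,b,-c,-d\}$, and*

$$\frac{1}{a+b}F_s\le P_1\le\frac{\sigma}{1-\theta}F^\sharp,\tag{3.4a}$$

$$\frac{1-\theta}{c+d}\,B(F^\sharp)^{-1}B^t\le P_2\le\Big(\sigma+\frac1c+\frac1d\Big)BF_s^{-1}B^t.\tag{3.4b}$$

*If $S$ is symmetric, $P$ can be chosen so that $-c$ is not an eigenvalue. If $F$ is symmetric, both $a$ and $-c$ can be excluded.*

**Proof** Let $\omega=ab$ and

$$W_+=\frac{c+d}{1-\theta}S_s^{-1},\qquad \mathcal C=\{W=W^t:0\le W\le W_+\}.$$

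For $W\in\mathcal C$ and $Z_i\in O(n_i)$, set

$$Q_1=Q_{a,b}(F_W,Z_1),\qquad Q_2=Q_{c,d}(S_W,Z_2),\qquad g(Z,W)=\big(Q_2+\omega^{-1}BQ_1^{-1}B^t\big)^{-1}.$$

We apply Lemma 3 with $M_1=F_W$ and $M_2=S_W$. The map $g$ is continuous, and it is invariant under sign changes by (2.2). Suppose that both defects vanish. Using Lemma 2, (3.1) and Lemma 1(i) in turn, we find

$$0<g\le Q_2^{-1}\le(c+d)\big((S_W)_s\big)^{-1}=(c+d)(S^{-1}+\sigma W)^\sharp\le(c+d)S_s^{-1}+\theta W\le W_+ .$$

Thus $g\in\mathcal C$, as required.

Lemma 3 now provides $W=g>0$ for which $Q_1$ is $(a,b)$-ideal for $F_W$ and $Q_2$ is $(c,d)$-ideal for $S_W$. Define

$$P_1=Q_1-\omega^{-1}B^tWB,\qquad P_2=W^{-1}=Q_2+\omega^{-1}BQ_1^{-1}B^t .$$

Since $\sigma/(a+b)=\omega^{-1}$, Lemma 2(ii) gives

$$Q_1\ge\frac{F_s+\sigma B^tWB}{a+b}=\frac{F_s}{a+b}+\omega^{-1}B^tWB .$$

This is the lower bound in (3.4a), and it shows that $P$ is a block norm.

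The matrices $P_i,Q_i$ satisfy (3.2). By Lemma 4(i), $P^{-1}K$ is annihilated by $(z-a)(z-b)(z+c)(z+d)$, whose roots are distinct.

The lower bound in (3.4b) restates $W\le W_+$. For the upper bound in (3.4a), Lemmas 1 and 2 give

$$P_1\le Q_1\le\sigma\big(F^\sharp+\sigma B^tW_+B\big)\le\sigma\Big(1+\frac{\theta}{1-\theta}\Big)F^\sharp .$$

By (3.1) and Lemma 1(ii), $S_W^\sharp\le S^\sharp\le BF_s^{-1}B^t$. Hence

$$Q_2\le\Big(\frac1c+\frac1d\Big)BF_s^{-1}B^t,\qquad \omega^{-1}BQ_1^{-1}B^t\le\sigma BF_s^{-1}B^t,$$

and adding these gives the upper bound in (3.4b).

If $S$ is symmetric, then so is every $S_W$, by (3.1). We may then repeat the argument with $Q_2=S_W/d$, which is $(c,d)$-ideal. The second diagonal block in Lemma 4(i) becomes $-dI$. If $F$ is symmetric, we also take $Q_1=F_W/b$, and the first block becomes $bI$. $\square$

No other block norm does better, whatever its eigenvalues or Jordan structure.

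**Theorem 6** *If $K$ is as in (1.1) with $F$ positive real, then (1.4) holds.*

**Proof** Theorem 5 gives the upper bounds. For the lower bounds, let $P$ be any block norm and let $A=P^{-1}K$.

An eigenvector $(\mathbf v,\mathbf p)$ of $A$ with eigenvalue $\lambda$ satisfies

$$\mathbf v^*F\mathbf v=\lambda\,\mathbf v^*P_1\mathbf v-\bar\lambda\,\mathbf p^*P_2\mathbf p .$$

If $\operatorname{Re}\lambda=0$, this forces $\mathbf v=\mathbf 0$, and then $B^t\mathbf p=\mathbf 0$ gives $\mathbf p=\mathbf 0$. So no eigenvalue lies on the imaginary axis. This remains true as $F$ is deformed linearly into $F_s$. By Sylvester's law of inertia, $A$ therefore has $n_1$ eigenvalues in the right half-plane and $n_2$ in the left.

Accordingly, write the minimal polynomial of $A$ as $q_+q_-$. Both factors are real and nonconstant, so $\deg A\ge2$. Moreover $\dim\ker q_+(A)=n_1$.

Suppose that $q_+=z-a$. The corresponding eigenvectors satisfy $\mathbf p=a^{-1}P_2^{-1}B\mathbf v$, so their components $\mathbf v$ fill $\mathbb R^{n_1}$. Hence $F=aP_1-a^{-1}B^tP_2^{-1}B$ is symmetric. Thus $F\ne F^t$ implies that $q_+$ has degree at least two, and $\deg A\ge3$.

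Finally, suppose that $F\ne F^t$ and $\deg A=3$. Then $q_-=z+d$ and $q_+=z^2-\sigma\omega z+\omega$ for some $d,\sigma,\omega>0$. Both parts of Lemma 4 apply with $q=q_+$. The block $-Q_2^{-1}S_W$ carries the eigenvalues in the left half-plane, so it is annihilated by $q_-$. Hence $S_W=dQ_2$ is symmetric, and by (3.1) so is $S$. $\square$

**Corollary 7** *Let (1.2), (1.3) hold. Then the minimum in (1.4) is attained by a block norm $P$ for which $P^{-1}K$ has eigenvalues in $\{1,2,-\frac19,-\frac29\}$ and*

$$\frac{C_3}{3}H_1\le P_1\le\frac{3C_1^2}{C_3}H_1,\qquad \frac{3C_2^2C_3}{2C_1^2}H_2\le P_2\le\frac{15C_1^2}{C_3}H_2 .$$

**Proof** For these eigenvalues $\sigma=\frac32$ and $\theta=\frac12$, so (3.4) becomes

$$\tfrac13F_s\le P_1\le3F^\sharp,\qquad \tfrac32B(F^\sharp)^{-1}B^t\le P_2\le15BF_s^{-1}B^t.\tag{3.5}$$

The hypotheses give $F_s\ge C_3H_1$ and $F^\sharp=F^tF_s^{-1}F\le(C_1^2/C_3)H_1$. Applying (1.2) to vectors with zero first block gives $C_2^2H_2\le BH_1^{-1}B^t\le C_1^2H_2$. Substituting in (3.5) completes the proof. $\square$

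**Remark 2** In the notation of [14], Corollary 7 implies $P\sim_{H^{-1}}K$. It also makes termination stable under perturbations, uniformly in $n$. Suppose $(1-\varepsilon)P\le\tilde P\le(1+\varepsilon)P$ with $\varepsilon\le\frac12$. Then $\|KP^{-1}\|_{H^{-1}}=O(1)$ and $\|K\tilde P^{-1}-KP^{-1}\|_{H^{-1}}=O(\varepsilon)$. Evaluating the fixed quartic at $K\tilde P^{-1}$ shows that four steps of right-preconditioned GMRES in the $H^{-1}$-norm reduce the residual by a factor $O(\varepsilon)$. The constants depend only on $C_1,C_2,C_3$.

### 3.3 Block-triangular preconditioners

For the preconditioner $P_R=\begin{pmatrix}P_1&B^t\\0&-P_2\end{pmatrix}$ of [14], a suitable choice of eigenvalues removes the coupling between the two blocks. The construction is then explicit.

**Theorem 8** *Let $K$ be as in (1.1) with $F$ positive real and $F^\sharp\le\chi F_s$. Let $Q_1$ be $(\frac32,3)$-ideal for $F$ and let $Q_2$ be $(\frac1{6\chi},\frac1{3\chi})$-ideal for $S$, as provided by Remark 1. Then*

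$$P_2=Q_2-\tfrac29BQ_1^{-1}B^t,\qquad P_1=Q_1+\tfrac29B^tP_2^{-1}B$$

*are symmetric positive-definite, and $P_R^{-1}K$ is diagonalizable with eigenvalues in $\{\frac32,3,\frac1{6\chi},\frac1{3\chi}\}$.*

**Proof** Lemmas 1 and 2 give $Q_2\ge2\chi S_s\ge2BF_s^{-1}B^t$ and $\frac29Q_1^{-1}\le F_s^{-1}$. Hence $P_2\ge BF_s^{-1}B^t>0$ and $P_1>0$. Next,

$$P_R^{-1}K=\begin{pmatrix}P_1&0\\0&-P_2\end{pmatrix}^{-1}\begin{pmatrix}F+B^tP_2^{-1}B&B^t\\B&0\end{pmatrix}.$$

Apply Lemma 4(i) to this pair with $\sigma=1$, $\omega=\frac92$ and $W=-P_2^{-1}$. The augmented leading block is $F$, and the first two matrices in (3.2) are $Q_1$ and $-Q_2$. The diagonal blocks are therefore $Q_1^{-1}F$ and $Q_2^{-1}S$. The four roots are distinct because $\chi\ge1$. $\square$

### 3.4 Systems with several blocks

We now allow arbitrary off-diagonal blocks and nonzero diagonal blocks. The eigenvalues will then depend on the stability constants. We combine Lemma 3 with the graded scaling of Fisher and Fuller [5] and the standard Riccati decoupling of invariant subspaces [21].

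**Theorem 9** *Let $K$ be a real $N\times N$ block matrix and $H=\operatorname{diag}(H_1,\dots,H_N)$ a block norm with $\|H^{-1/2}KH^{-1/2}\|\le\Gamma$. Assume that block Gaussian elimination gives pivots $S_1=K_{11},S_2,\dots,S_N$ with*

$$\epsilon_j(S_j)_s\ge\gamma H_j,\qquad\epsilon_j=\pm1,\quad\gamma>0.$$

*Then there are $\alpha,\beta,\rho_0>0$, depending only on $N,\gamma,\Gamma$, with the following property. For every $\rho\ge\rho_0$ there is a block norm*

$$P=\operatorname{diag}(Q_1,\rho Q_2,\dots,\rho^{N-1}Q_N),\qquad\alpha H_j\le Q_j\le\beta H_j,$$

*such that $P^{-1}K$ is diagonalizable with eigenvalues among the $2N$ numbers $\epsilon_j\rho^{1-j}$, $2\epsilon_j\rho^{1-j}$.*

*For every $N$, there are matrices satisfying these hypotheses for which no block norm gives $\deg(P^{-1}K)<2N$.*

**Proof** By congruence we may take $H=I$. All implied constants depend only on $N,\gamma,\Gamma$. Since $\|S_j^{-1}\|\le1/\gamma$, every Schur complement arising in the elimination has norm at most some $\Gamma'=O(1)$. Put

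$$\alpha=\gamma/6,\qquad\beta=3(\Gamma'+\gamma/2)^2/\gamma .$$

If $\|M-\epsilon_jS_j\|\le\gamma/2$, then $M$ is positive real, and by Lemmas 1 and 2 every $(1,2)$-ideal matrix for $M$ lies between $\alpha I$ and $\beta I$. Let $\mathcal C$ be the set of tuples $Q=(Q_j)$ of symmetric matrices with $\alpha I\le Q_j\le\beta I$.

Fix $Q\in\mathcal C$ and $\rho>2$. Separate the first block from the rest by writing

$$K=\begin{pmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{pmatrix},\qquad P=\operatorname{diag}(Q_1,\rho P'),\qquad\|P'^{-1}\|\le1/\alpha .$$

On the ball $\|X\|\le\gamma/(2\Gamma)$, the map

$$\Phi(X)=(K_{21}+K_{22}X)(K_{11}+K_{12}X)^{-1}$$

has norm and Lipschitz constant $O(1)$. For large $\rho$, the map $X\mapsto\rho^{-1}P'^{-1}\Phi(X)Q_1$ is therefore a contraction of this ball, uniformly in $Q$. Its fixed point $X$ is $O(1/\rho)$ and depends continuously on $Q$.

The fixed-point equation says that the graph of $X$ is invariant under $P^{-1}K$. Hence $P^{-1}K$ is similar to a block upper triangular matrix with diagonal blocks

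$$Q_1^{-1}(K_{11}+K_{12}X)\quad\text{and}\quad\rho^{-1}P'^{-1}K',\qquad K'=K_{22}-\Phi(X)K_{12}.$$

The matrix $K'$ is continuous in $Q$ and lies within $O(1/\rho)$ of the exact Schur complement. For large $\rho$, its norm and the norm of the inverse of its leading block are $O(1)$. We can therefore repeat the step with $(K',P')$.

After $N-1$ steps, $P^{-1}K$ is similar to a block upper triangular matrix with diagonal blocks

$$\epsilon_j\rho^{1-j}Q_j^{-1}M_j(Q),$$

where $M_j$ is continuous on $\mathcal C$ and $\|M_j(Q)-\epsilon_jS_j\|=O(1/\rho)$. Choose $\rho_0>2$ large enough for all these steps and for this error to be at most $\gamma/2$. Lemma 3 then applies to

$$g(Z,Q)=\big(Q_{1,2}(M_j(Q),Z_j)\big)_{j=1}^N .$$

It yields $Q\in\mathcal C$ with each $Q_j$ being $(1,2)$-ideal for $M_j(Q)$. The $2N$ resulting roots are distinct, which proves the first assertion.

For the second, let all blocks have even order $m$ and let $J$ be skew-symmetric and orthogonal. Take $K_{11}=I+J$, $K_{j,j+1}=K_{j+1,j}=I$, and all other blocks zero. The pivots alternate between $I+J$ and $-(I+J)^{-1}$, so the hypotheses hold.

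Let $P$ be any block norm. Let the columns of $Y$ form a basis of a complex eigenspace of $P^{-1}K$, and let $Y_1$ be the first block of $Y$. The equation $KY=\lambda PY$ determines the other blocks from $Y_1$, so $Y_1$ has full column rank. Also $Y^tKY=\lambda Y^tPY$ is symmetric, so $Y_1^tJY_1=0$. Since $J$ is nonsingular, $Y$ has at most $m/2$ columns.

Thus $P^{-1}K$ has order $Nm$ and at most $m/2$ Jordan blocks for each eigenvalue. Its minimal polynomial has degree at least $2N$. $\square$

### 3.5 Problems without coercivity

Under (1.2) alone, $H$ may be useless for GMRES: for $H=I$, the matrix $K$ can contain a large cyclic shift as a direct summand. An equivalent norm nevertheless restores convergence independent of $n$. The construction modifies the absolute value preconditioner of [22].

**Theorem 10** *There is an absolute constant $\kappa<1$ with the following property. Let $K$ be as in (1.1), with $F$ arbitrary, and let (1.2) hold. Then there is a block norm $P$ with $C^{-1}H\le P\le CH$ such that right-preconditioned GMRES in the $H^{-1}$-norm satisfies*

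$$\|\mathbf r^k\|_{H^{-1}}\le C\kappa^k\|\mathbf r^0\|_{H^{-1}},$$

*where $C$ depends only on $C_1,C_2$.*

**Proof** Take $H=I$, and call a quantity bounded if it has a bound depending only on $C_1,C_2$. The singular values of $B$ lie in $[C_2,C_1]$. A block-diagonal congruence, bounded together with its inverse, therefore brings $K$ to the form

$$\begin{pmatrix}F_{00}&F_{01}&0\\F_{10}&F_{11}&I\\0&I&0\end{pmatrix}.$$

Here $F_{00}$ is nonsingular, and $F_{00}^{-1}$ is the leading block of the inverse, so it is bounded. A further congruence of $F$ by $\begin{pmatrix}I&-(F_{10}F_{00}^{-1})^t\\0&I\end{pmatrix}$ preserves this form and makes $F_{10}=0$.

Let $F_{00}=MU$ be the polar decomposition, with $M$ symmetric positive-definite. After an orthogonal change of basis, $U=\operatorname{diag}(U_+,U_-)$, where the eigenvalues of $U_\pm$ satisfy $\pm\operatorname{Re}z\ge0$. Factor $M=L\operatorname{diag}(D_+,D_-)L^t$ conformally, with $L$ block unit lower triangular. For $\tau\ge1$, set

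$$P_0=L\operatorname{diag}(D_+,\tfrac12D_-)L^t,\qquad P=\operatorname{diag}\big(P_0,\ \tau I,\ (9\tau)^{-1}I\big).$$

Then $P_0^{-1}F_{00}=L^{-t}\operatorname{diag}(I,2I)L^tU$. After a diagonal similarity depending only on $\tau$, the matrix $P^{-1}K$ is block upper triangular with diagonal blocks

$$U_+,\qquad2U_-,\qquad A_\tau=\begin{pmatrix}F_{11}/\tau&3I\\3I&0\end{pmatrix}.$$

The compact set

$$\{|z|=1,\ \operatorname{Re}z\ge0\}\cup\{|z|=2,\ \operatorname{Re}z\le0\}\cup\{\pm3\}$$

is symmetric about the real axis, omits $0$ and has connected complement. Runge's theorem, applied to $1/z$, gives a fixed real polynomial $p$ with $p(0)=1$ and $|p|\le\frac14$ on this set.

The matrices $U_+$, $2U_-$ and $\lim_{\tau\to\infty}A_\tau$ are normal with spectra in the set. We can thus fix a bounded $\tau$ for which $p$ has norm at most $\frac12$ on all three diagonal blocks. Then $P$, $P^{-1}$ and the off-diagonal blocks are bounded. Consequently $\|p(KP^{-1})^j\|$ is at most a bounded multiple of $(1+j)^22^{-j}$. The result follows with $\kappa=(3/4)^{1/r}$, where $r$ is the degree of $p$. $\square$

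Termination in a bounded number of steps, on the other hand, can be incompatible with uniform equivalence when (1.3) is dropped. Let $n_1$ be even, let $J$ be a direct sum of copies of $\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, and take

$$F=J+\operatorname{diag}(2^{-1},\dots,2^{-n_1}),\qquad B=(I_2\ \ 0),\qquad H=I.\tag{3.6}$$

Up to a permutation, $K$ is the direct sum of a fixed nonsingular $4\times4$ matrix and of $2\times2$ matrices with singular values in $[\frac12,\frac32]$. Hence (1.2) holds uniformly. The matrix $F$ is positive real, but not uniformly coercive.

**Theorem 11** *For the problem (3.6), let $P$ be a block norm whose first block has spectral condition number at most $\chi$, and let $m=\deg(P^{-1}K)$. Then*

$$n_1\le2^m\big(2m+1+\log_2(m\chi)\big).$$

*In particular, $m$ and $\chi$ cannot both remain bounded as $n\to\infty$.*

**Proof** Scale $P$ so that $I\le P_1\le\chi I$, and put $A=P^{-1}K$. Let $\mathcal L$ consist of the complex vectors $\mathbf x$ for which the second block of $A^i\mathbf x$ vanishes for $0\le i<m$. That block then vanishes for all $i$, so $\mathcal L$ is invariant. We regard $\mathcal L$ as a subspace of $\mathbb C^{n_1}$, of codimension at most $2m$, with the $P_1$-inner product.

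The Hermitian part of $T=A|_{\mathcal L}$ has quadratic form $\mathbf v^*F_s\mathbf v$. By the Courant-Fischer theorem, its eigenvalues $\mu_1\ge\mu_2\ge\dots$ satisfy

$$\chi^{-1}2^{-i-2m}\le\mu_i\le2^{-i}.\tag{3.7}$$

List the roots of the minimal polynomial of $T$, with multiplicity, so that $\operatorname{Re}\lambda_1\ge\operatorname{Re}\lambda_2\ge\dots$. There are at most $m$ of them. Choose an orthonormal basis adapted to the kernels of $(T-\lambda_1I)\cdots(T-\lambda_iI)$. In this basis $T$ is block upper triangular with diagonal blocks $\lambda_iI$, of orders $k_i\ge1$. Put $s_0=0$ and $s_i=k_1+\dots+k_i$.

The Hermitian part is positive-definite with diagonal blocks $(\operatorname{Re}\lambda_i)I$. Interlacing gives $\operatorname{Re}\lambda_i\le\mu_{k_i}$. The norm of a positive-definite block matrix is at most the sum of the norms of its diagonal blocks. Applying this to the trailing submatrix that starts at block $i$, and interlacing again, we obtain

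$$\mu_{s_{i-1}+1}\le m\operatorname{Re}\lambda_i\le m\,\mu_{k_i}.$$

By (3.7), $k_i\le s_{i-1}+\ell$ with $\ell=2m+1+\log_2(m\chi)$. Thus $s_i\le2s_{i-1}+\ell$, and so $n_1-2m\le\dim\mathcal L\le(2^m-1)\ell$. Since $2m\le\ell$, the result follows. $\square$

## 4 Applications

### 4.1 Example: the Oseen problem

Consider the linearized Navier-Stokes problem

$$-\nu\Delta\mathbf u+(\mathbf b\cdot\nabla)\mathbf u+\nabla p=\mathbf f,\qquad\operatorname{div}\mathbf u=0\quad\text{in }\Omega,$$

with homogeneous Dirichlet conditions and a bounded, divergence-free field $\mathbf b$. Discretize it with a conforming pair having inf-sup constant $\beta_0$ and mean-zero pressures.

Let $A_h$ be the discrete vector Laplacian and $M_h$ the pressure mass matrix. Put $\eta=C_\Omega\|\mathbf b\|_\infty/\nu$, where $C_\Omega$ is the Poincaré constant. The standard estimates (see [6]) and Lemma 1(i) give

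$$F_s=\nu A_h,\qquad F^\sharp\le(1+\eta^2)\nu A_h,\qquad\beta_0^2M_h\le BA_h^{-1}B^t\le M_h .$$

By Theorem 5 and (3.5), there are velocity and pressure norms with

$$\frac\nu3A_h\le P_1\le3(1+\eta^2)\nu A_h,\qquad\frac{3\beta_0^2}{2(1+\eta^2)\nu}M_h\le P_2\le\frac{15}{\nu}M_h,$$

for which GMRES terminates within four steps. The eigenvalues lie in $\{1,2,-\frac19,-\frac29\}$ for every mesh and every viscosity. The equivalence constants depend on $\nu$ but not on the mesh.

In [14], the deterioration of mass-matrix preconditioning as $\nu\to0$ is attributed to approximating a nonsymmetric Schur complement by a symmetric matrix. The result above shows that symmetry of the preconditioner does not by itself force any deterioration.

### 4.2 Stabilized discretizations

Replace the zero block in (1.1) by $-D$, with $D$ symmetric and positive semidefinite, and drop the rank condition on $B$. Assume (1.2), (1.3) and normalize $H=I$. Then $C_3\le C_1$ and $\|D\|\le C_1$, so the second pivot $-(D+S)$ satisfies

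$$(D+S)_s\ge\frac{1}{C_1}D^2+\frac{C_3}{C_1^2}BB^t\ge\frac{C_3}{C_1^2}\big(D^2+BB^t\big)\ge\frac{C_2^2C_3}{C_1^2}I .$$

Theorem 9 therefore gives a uniformly equivalent block norm with termination in at most four steps. By contrast, when the $(2,2)$ block is nonzero, the block-diagonal preconditioner formed from the exact pivots gives no fixed bound in general [19].

## 5 Conclusions

For a real saddle-point matrix with positive real leading block and constraints of full rank, the best block norm gives termination of GMRES in two steps, plus one if the leading block is nonsymmetric, plus one more if the Schur complement is nonsymmetric. Under the stability and coercivity conditions of [14], this norm can be taken equivalent to the natural one, independently of the mesh. Under stability alone, an equivalent norm still gives mesh-independent linear convergence, but not always termination in a bounded number of steps.

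The proofs of Theorems 5 and 9 do not supply an algorithm, and there is no reason to expect the norms to be sparse. Like other ideal preconditioners, they identify a target, and Remark 2 describes the effect of approximating it. We do not know whether useful approximations can be applied at low cost.
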